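\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cN{\mathcal{N}}
\def\fc{\mathfrak{c}}
\def\rS{\mathrm{S}}
\def\e{\mathrm{e}}
\def\de{\mathrm{d}}
\def\uU{\underline{U}}
\def\rf{\mathsf{f}}
\def\rc{\mathsf{c}}
\def\ru{\mathsf{u}}
\def\rj{\mathsf{j}}
\def\rs{\mathsf{s}}
\def\rp{\mathsf{p}}
\def\rv{\mathsf{v}}
\def\ry{\mathsf{y}}
\let\epsilon\varepsilon
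\let\phi\varphi
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\rd}{read}

\title{Universality of Robust Costs and the Sample Complexity of\\ Wasserstein Distributionally Robust Transformer Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Wasserstein robustness can increase the sample complexity of a softmax Transformer exponentially. The reason is a universality theorem. For a \emph{single architecture of fixed size} acting on probability measures, the robust costs approximate every Lipschitz functional of the input measure. Consequently, for every law of inputs, a robust guarantee valid for all weights needs a radius of the order of the full Wasserstein distance between the empirical and the true law. Quantitatively, let the context length be $N$, the token dimension $d$, the weight bound $B$ and the radius $\rho$. Up to logarithmic factors, the sample size needed for uniform convergence of the robust value is
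\[
\min\{N,\ \log B,\ \exp(\rho^{-\Theta(d)})\},
\]
whereas $O(\log N+\log\log B)$ samples suffice for the non-robust value. For a family with one trainable weight, the lower bound applies to the excess robust risk of every rule that selects a member of the family.
\end{abstract}

\noindent\textbf{Key words.} Transformers, generalization bounds, distributionally robust control, Wasserstein distance, universal approximation, lower bounds

\smallskip
\noindent\textbf{MSC codes.} Primary 68T07; Secondary 93E20, 90C17, 68Q32, 49Q22.

\section{Introduction}
A Transformer \cite{vaswani} applies one finite collection of weights to sequences of any length. Distributionally robust training selects these weights against an adversary who may move the empirical law within a Wasserstein ball. The shifts met at deployment, however, start from the true law. This leads to the following question: \emph{How many samples guarantee that a Transformer which is robust around its data is robust around the law that produced them?}

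Akman, Saldi and Y\"uksel \cite{asy2} study Transformer generalization in a doubly lifted control model. There, sequences are measures, data sets are laws on pairs of measures, and weights are controls. Their estimates pass through the Wasserstein distance between the empirical and the true law, and they give the same excess-risk bound for robust and for ordinary minimizers. The authors point out two limitations. The weights must lie in a compact set, and the bound suffers from a curse of dimensionality. Indeed, the required sample size is doubly exponential in the token dimension. Since the argument treats the cost as an arbitrary Lipschitz function, and a Transformer has finitely many weights, one expects that much more can be proved.

In this paper we show that, for the robust value, the two limitations cannot be removed together. Once the weights and the context length are unrestricted, the robust cost of a fixed architecture \emph{is} essentially an arbitrary Lipschitz function. At a finite context length $N$, the robust value can require nearly $N$ samples where the non-robust value requires $O(\log N)$.

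The mechanism is that the adversary computes on behalf of the network. A Transformer of bounded depth can extract few binary digits of one of its weights by itself. It can nevertheless \emph{check} a long extraction that has been written across the tokens, because attention verifies all the steps in parallel. The maximization in the robust value finds this certificate, and an arbitrarily small perturbation suffices to write it down. The main difficulty is soundness. Softmax attention only returns averages, and the adversary may present any probability measure, including one with atoms of tiny mass.

\subsection{Related Work}
Three lines of research are relevant.
\smallskip

\noindent{\bf Generalization of Transformers:} The norm-based bounds of \cite{edelman} are logarithmic in $N$, and those of \cite{trauger} are independent of $N$. With arbitrary real weights and hard attention, \cite{ysl} show that the VC dimension is proportional to $\log N$. For softmax attention, \cite{dooley} prove an upper bound $O(N^4)$. Their lower bound $\Omega(N)$ lets the $N$ positional encodings vary, so that the number of parameters grows with $N$. These works concern the non-robust risk. Our lower bound concerns the robust risk and varies one weight.
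\smallskip

\noindent{\bf Distributionally and adversarially robust learning:} \cite{mek} choose the radius by Wasserstein concentration, as do \cite{asy2}. Better guarantees are known under covering, regularity or compactness assumptions on the loss class \cite{lr,gao,lm}. For pointwise perturbations, \cite{yin} find polynomial dimension factors in the adversarial Rademacher complexity. Specially designed classes show that the adversarial VC dimension can be arbitrarily larger than the VC dimension \cite{cullina}, and that all proper learners can fail \cite{mhs}. In classification, bagging restores the non-robust rates by leaving the class \cite{montasser,hs}. Our results exhibit the failure in a standard architecture with the standard transport cost, and they determine its size.
\smallskip

\noindent{\bf Control and expressivity:} The measure-valued control model is due to \cite{asy1}. Transformers acting on measures are universal when their size may grow with the accuracy \cite{furuya}. Feed-forward networks of fixed size can be universal for special activations, but not for the usual ones \cite{yarotsky}. Our architecture is fixed and uses only ReLU and softmax. The construction borrows the storage of data in the digits of a weight \cite{bmm}, and retrieval by attention with keys $(c,c^2)$, as used in \cite{ysl}. Checking a computation through local constraints is the Cook--Levin idea, which \cite{salzer} apply to Transformers to prove hardness of verification.

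\subsection{Our contributions}
We work with one fixed architecture and obtain two groups of results.
\begin{itemize}
\item[(I)] {\bf Robust costs are universal.} Every Lipschitz functional of the input measure with values in $[0,1]$ is a uniform limit of robust costs (Theorem~\ref{thm:universal}). Here a constant number of token coordinates are zero in the data. It follows that Wasserstein concentration is necessary, for every law of inputs, for a robust guarantee that holds for all weights (Theorem~\ref{thm:every-law}).
\item[(II)] {\bf Nearly matching sample complexity bounds.}
\begin{itemize}
\item Theorem~\ref{thm:lower} gives a lower bound in terms of $N$, $B$ and $\rho$. It applies to the generalization gap and to the excess robust risk of every training rule on a one-weight family.
\item Theorem~\ref{thm:upper} gives the corresponding upper bounds, together with a bound for the non-robust value.
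\item Corollary~\ref{cor:main} combines them. For $B=2^N$ and a wide range of radii, the non-robust value needs $O(\log N)$ samples, and the robust value needs $N$ samples up to logarithmic factors.
\end{itemize}
\end{itemize}
The universality theorem and all the lower bounds follow from one construction, Proposition~\ref{prop:list}.

\subsection{Notation}
\begin{itemize}
\item $d,d_1,d_2,T$: token dimension, hidden width, key dimension and number of layers
\item $N,B,K,\rho$: context length, weight bound, sample size and radius
\item $\rS:=[-1,1]^d$: token space, with coordinatewise projection $\Pi:\RR^d\to\rS$
\item $\cP_N(\rS)$: empirical measures of $N$ tokens, with $\cP_\infty(\rS):=\cP(\rS)$
\item $W_2$: the $2$-Wasserstein distance for the Euclidean norm
\item $c,C$: positive constants depending only on $(d,d_1,d_2,T)$
\end{itemize}

\section{The Doubly Lifted Model and its Robust Value}\label{sec:model}
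This section fixes the dynamics and the objective, and records the duality formula that we use.

\subsection{Lifted dynamics}
Let $\sigma$ be the ReLU. A layer has weights $U=(\mathbf W,\mathbf A,\mathbf b,\mathbf Q,\mathbf K,\mathbf V)$, where $\mathbf W^\top,\mathbf A\in\RR^{d_1\times d}$, $\mathbf b\in\RR^{d_1}$, $\mathbf Q,\mathbf K\in\RR^{d_2\times d}$ and $\mathbf V\in\RR^{d\times d}$. In the context $\mu\in\cP(\rS)$, it sends a token $x$ to
\begin{equation}\label{eq:layer}
f(x,U,\mu):=\Pi\left(\mathbf W\sigma(\mathbf Ax+\mathbf b)+\mathbf V\,\frac{\int x'\,\e^{\langle \mathbf Qx,\mathbf Kx'\rangle}\mu(\de x')}{\int \e^{\langle \mathbf Qx,\mathbf Kx'\rangle}\mu(\de x')}\right).
\end{equation}
Let $\Phi(\mu,U)$ be the push-forward of $\mu$ under $f(\cdot,U,\mu)$. Let $\Phi_T(\mu,\uU)$ be the result of $T$ layers with weights $\uU=(U_0,\dots,U_{T-1})$. We write $\UU_B$ for the set of layer weights whose entries are at most $B\le\infty$ in absolute value.

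These are the dynamics of \cite{asy2}, with the projection suggested there in place of forward invariance. We omit their positional labels, which do not enter the dynamics.

\begin{assumption}\label{ass}
We have $k:=d-c_0\ge1$, $T\ge c_0k$, $d_1\ge d+c_0$ and $d_2\ge2$, where $c_0$ is the absolute constant determined by the construction in Section~\ref{sec:universal}.
\end{assumption}

\subsection{Value function and robust objective}
Equip $\cZ_N:=\cP_N(\rS)^2$ with the metric
\[
D\bigl((\mu,\nu),(\mu',\nu')\bigr):=W_2(\mu,\mu')+W_2(\nu,\nu'),
\]
and let $\cW_1$ be the associated $1$-Wasserstein distance on $\cP(\cZ_N)$. The cost of $z=(\mu,\nu)$ is
\[
\fc(z,\uU):=W_2(\Phi_T(\mu,\uU),\nu)^2\in[0,4d].
\]
The robust value of a law $P$ is
\[
V_\rho(P,\uU):=\sup\Big\{\int\fc(z,\uU)\,Q(\de z):\ Q\in\cP(\cZ_N),\ \cW_1(P,Q)\le\rho\Big\}.
\]
Thus $V_0$ is the non-robust value. The ambiguity sets of \cite{asy2} allow arbitrary measures, which corresponds to $N=\infty$. Let $\PP_K$ be the empirical law of $K$ independent samples from $\PP$. The worst-case generalization gap is
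\[
\Gap_\rho(K):=\sup_{\PP\in\cP(\cZ_N)}\EE\sup_{\uU\in\UU_B^T}\big|V_\rho(\PP,\uU)-V_\rho(\PP_K,\uU)\big|.
\]

The space $\cZ_N$ is compact and $\fc$ is continuous. Strong duality \cite[Theorem~1]{bm} therefore gives, for $\rho>0$,
\begin{equation}\label{eq:dual}
V_\rho(P,\uU)=\min_{0\le\gamma\le4d/\rho}\Big\{\gamma\rho+\int\fc_\gamma(z,\uU)\,P(\de z)\Big\},
\end{equation}
where
\[
\fc_\gamma(z,\uU):=\sup_{z'\in\cZ_N}\{\fc(z',\uU)-\gamma D(z,z')\}.
\]
Larger multipliers may be omitted because $\gamma=0$ already gives at most $4d$. We call $\fc_\gamma$ the \emph{robust cost}. It is $\gamma$-Lipschitz in $z$, nonincreasing in $\gamma$, and has values in $[0,4d]$.

Our lower bounds use data in $\cY:=\cP([0,1]^k)$. We regard $\cY$ as a subset of $\cP(\rS)$ by padding tokens with zeros, and as a subset of $\cZ_\infty$ by attaching the target $\delta_0$. For $\mu\in\cP(\rS)$, let $\mu^{\ry}$ be its marginal on the first $k$ coordinates. The map $\mu\mapsto\mu^\ry$ does not increase $W_2$. Finally, since $W_2(\nu,\delta_0)\le\sqrt d$, the triangle inequality gives
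\begin{equation}\label{eq:label}
W_2(\delta_{Ge_1},\nu)^2\le G^2+\gamma_0W_2(\nu,\delta_0)\quad\text{for }G\in[0,1],\qquad\gamma_0:=2+\sqrt d.
\end{equation}

\section{Universality of Robust Costs}\label{sec:universal}
We first show that one weight can store an arbitrary list of measures and values. The output is nonzero only near the listed measures, and an arbitrarily small perturbation of a listed measure produces its value. Universality follows by listing a fine net.

\subsection{Transformers as programs}
We call the coordinates of a token \emph{registers} and keep one of them equal to $1$. For a fixed input $\mu$, every register at every layer is a function of the input token. A prime refers to the token being attended to.

Since $x=\sigma(x+1)-\sigma(1)$ on $[-1,1]$, any set of registers can be copied with $d+1$ hidden units. Hence one layer \eqref{eq:layer} can overwrite a register, and preserve the others, with either of the following:
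\begin{itemize}
\item a linear combination of boundedly many ReLUs of affine functions of the registers, clipped to $[-1,1]$;
\item the attention average of a register, for a score that is a bilinear form of rank at most two in the registers of the two tokens. The zero score gives the \emph{mean} under $\mu$.
\end{itemize}
A fixed expression built from affine maps, $\min$ and $\max$ takes boundedly many layers and scratch registers. Intermediate values bounded by an absolute constant are rescaled to avoid clipping.

One register $\rp$ is a penalty, initially $0$. The instruction \emph{require $g\le0$} replaces $\rp$ by $\min\{1,\rp+\sigma(g)\}$, and an equality counts as two requirements. A token whose final penalty is $\rp<1$ satisfies each of its requirements up to an error $\rp$.

\subsection{Storing a list in one weight}

\begin{proposition}\label{prop:list}
Suppose that Assumption~\ref{ass} holds. Let $J,\ell\ge1$ and $\epsilon,\eta\in(0,1]$, and set
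\[
L:=\lceil\log_2(8\sqrt k/\epsilon)\rceil,\qquad M:=(k+1)J\ell L.
\]
For $0\le j<J$, let $\mu_j=\frac1\ell\sum_{s=0}^{\ell-1}\delta_{y_{j,s}}\in\cY$ and $a_j\in[0,1]$. Then there is a weight trajectory $\uU$ such that $\Phi_T(\mu,\uU)=\delta_{G(\mu)e_1}$ with $G(\mu)\in[0,1]$ for all $\mu\in\cP(\rS)$, and the following hold.
\begin{itemize}
\item[(i)] If $G(\mu)>0$, then there is $j$ with $W_2(\mu^\ry,\mu_j)\le\epsilon$ and $G(\mu)\le a_j+\epsilon$.
\item[(ii)] For every $j$ and every $N\ge M$ divisible by $2\ell$, there is $\mu_j'\in\cP_N(\rS)$ with $W_2(\mu_j',\mu_j)\le\eta$ and $G(\mu'_j)\ge a_j-\epsilon$.
\end{itemize}
All weights are bounded by $2^{O(M)}/\eta$. Given $J,\ell,\epsilon,\eta$, only one scalar weight depends on the list $(\mu_j,a_j)_j$.
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ are absolute. Put
\[
\zeta:=2^{-C_1M},\qquad\tau:=\zeta^9,\qquad h:=\zeta^3,\qquad\Lambda:=\zeta^{-1/2},\qquad\Gamma:=\frac{8\Lambda+\log(1/\tau)}{\tau}.
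\]
Here $C_1$ is a large absolute constant, so that every factor $O(M^72^M)$ below is at most $\zeta^{-1/8}$. Note that $M\ge6$.

\smallskip
{\noindent\bf Step-1: The table.} Arrange the list in a table $(t_e)_{0\le e<M/L}$. For $e=(k+1)(\ell j+s)+r$, let $t_e:=a_j$ if $r=0$, and let $t_e$ be the $r$th coordinate of $y_{j,s}$ if $1\le r\le k$.

Let $g(u):=1-|2u-1|$ be the tent map. Its $L$th iterate maps every dyadic subinterval of $[0,1]$ of length $2^{-L}$ onto $[0,1]$. By backward induction on $e$, there is $\theta\in[0,1]$ whose orbit $u_0:=\theta$, $u_{i+1}:=g(u_i)$ satisfies
\begin{equation}\label{eq:table}
|u_{Le}-t_e|\le2^{-L}\qquad\text{for all }e.
\end{equation}
The weight $\theta$ is loaded into a register once. It is the only weight that depends on the list.

\smallskip
{\noindent\bf Step-2: The program.} The first $k$ registers $\ry_1,\dots,\ry_k$ hold the data. The next five input coordinates are multiplied by $3/\eta$ and clipped. They become a flag $\rf$, a counter $\rc$, an orbit value $\ru$, a list index $\rj$ and an atom index $\rs$. All other registers are overwritten before use. We need two subroutines, whose argument $\alpha\in[-1,1]$ is held in a register.
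\begin{itemize}
\item $\sq(\alpha)$: Let $t$ be the attention average of $\rf'$ with score $(1+h\alpha)\rf'$. Return the clipped value of
\[
\frac{2\,\bigl(t-\tanh1-h\alpha\tanh'(1)\bigr)}{h^2\tanh''(1)}.
\]
\item $\rd(\alpha)$: Let $\bar c,\bar b,\bar u$ be the attention averages of $\rc'$, $\sq(\rc')$, $\ru'$ with score $\Lambda(2\alpha\rc'-\sq(\rc'))$. Require $|\bar c-\alpha|\le\zeta^2$ and $|\bar b-\sq(\alpha)|\le\zeta^2$. Return $\bar u$.
\end{itemize}
Every token executes the following program.
\begin{itemize}
\item[(P1)] Require that $|\rf|=1$ and that the mean of $\rf$ is $0$.
\item[(P2)] Let $\bar u:=\rd(\sigma(\rc-1/M))$. Require
\[
\min\big\{|\rc|+|\ru-\theta|,\ \sigma(1/M-\rc)+|\ru-g(\bar u)|\big\}\le\zeta^2.
\]
\item[(P3)] Call $\rd(\rj)$ and $\rd(\rs)$, and discard the results. Require that $\rj\le(J-1)/M$, that $\rs\le(\ell-1)/M$, and that $\rj$ equals its mean.
\item[(P4)] Put $m:=\rs-1/(2M)$. Let $\bar s$ be the attention average of $\rs'$ with score $\Lambda(2m\rs'-\sq(\rs'))$. Require that $\min\{\rs,\bar s-m\}\le\zeta$, and that the mean of $\rs$ is $(\ell-1)/(2M)$.
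\item[(P5)] For $0\le r\le k$, let $\alpha_r$ be the clipped value of $L\big((k+1)(\ell\rj+\rs)+r/M\big)$. Set $\rv:=\rd(\alpha_0)$. For $1\le r\le k$, require $|\ry_r-\rd(\alpha_r)|\le2^{1-L}$.
\item[(P6)] Let $\bar v$ be the mean of $\rv$, and let $\bar p$ be the attention average of $\rp'$ with score $\Gamma\rp'$. Output the token $Ge_1$, where $G:=\sigma(\bar v-\bar p/\tau)$.
\end{itemize}
The number $G\in[0,1]$ is the same for all tokens. If scratch registers are reused, the program takes $O(k)$ layers, $k+O(1)$ registers and $d+O(1)$ hidden units. This determines $c_0$. Any remaining layers are the identity. All weights are at most $2^{O(M)}/\eta$, and all scores before (P6) are at most $4\Lambda$ in absolute value.

Suppose that the law of $\rf$ is within $O(\tau)$ of the uniform law on $\{-1,1\}$ in the $1$-Wasserstein distance. Then $t=\tanh(1+h\alpha)+O(\tau)$ in the first subroutine. Taylor's theorem gives
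\begin{equation}\label{eq:sq}
|\sq(\alpha)-\alpha^2|=O(h+\tau/h^2)\le\zeta^2\qquad\text{for all }\alpha\in[-1,1].
\end{equation}
For a given $\mu$, the function $\sq$ is the same for all tokens.

\smallskip
{\noindent\bf Step-3: Proof of (ii).} For each $s$, take $N/\ell$ tokens with $\ry=y_{j,s}$, $\rj=j/M$ and $\rs=s/M$. Give half of all tokens the flag $1$ and half the flag $-1$. Distribute the pairs $(\rc,\ru)=(i/M,u_i)$, $0\le i<M$, as evenly as possible, so that each has mass at least $1/(2M)$. Let the other input coordinates be zero. This defines $\mu'_j$. Each token is at distance at most $\sqrt5\,\eta/3\le\eta$ from its position in $\mu_j$.

The requirements in (P1) hold, and hence so does \eqref{eq:sq}. Every call of $\rd$ has an argument $\alpha=i/M$ with $0\le i<M$. Its score is $\Lambda\alpha^2-\Lambda(\rc'-\alpha)^2$ up to an error $\Lambda\zeta^2$. The tokens with $\rc'\ne\alpha$ therefore receive total attention weight at most $2M\e^{-\Lambda/(2M^2)}\le\zeta^3$. So the requirements inside $\rd$ hold, and it returns $u_i$ up to $\zeta^3$. Together with \eqref{eq:table}, this verifies (P2), (P3) and (P5).

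In (P4), the mean of $\rs$ is correct, and the other requirement is trivial if $s=0$. If $s\ge1$, the atom indices $s-1$ and $s$ have equal mass, and their scores differ by at most $2\zeta^{3/2}$. All other scores are lower by at least $\Lambda/M^2$. Thus $|\bar s-m|\le\zeta$.

All penalties are therefore zero, and $G(\mu_j')\ge a_j-2^{1-L}\ge a_j-\epsilon$.

\smallskip
{\noindent\bf Step-4: Good tokens.} We turn to (i). Let $\mu\in\cP(\rS)$ be arbitrary with $G(\mu)>0$, so that $\bar p<\tau$. Call a token \emph{good} if its final penalty is at most $2\tau$, and \emph{bad} otherwise.

The function $\lambda\mapsto\log\int\e^{\lambda\rp}\de\mu$ is convex, vanishes at $0$, and has derivative $\bar p$ at $\Gamma$. Hence $\int\e^{\Gamma\rp}\de\mu\le\e^{\Gamma\tau}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\mu(\text{bad})\le\e^{-\Gamma\tau}=\tau\e^{-8\Lambda}.
\end{equation}
It follows that bad tokens receive weight at most $\tau$ in every attention step before (P6). Moreover, (P1) and \eqref{eq:bad} imply the hypothesis of \eqref{eq:sq}.

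Consider a call $\rd(\alpha)$ made by a good token, and write $\EE'$ for its attention average. The two requirements hold with $2\zeta^2$ in place of $\zeta^2$. Using \eqref{eq:sq} twice,
\[
\EE'(\rc'-\alpha)^2\le\bar b+\zeta^2-2\alpha\bar c+\alpha^2\le8\zeta^2.
\]
Therefore
\begin{equation}\label{eq:conc}
\EE'|\rc'-\alpha|\le3\zeta,\qquad\text{and some good token has }|\rc'-\alpha|\le4\zeta.
\end{equation}

\smallskip
{\noindent\bf Step-5: The orbit cannot be forged.} By (P2), every good token is of one of two types. A \emph{root} has $|\rc|+|\ru-\theta|\le2\zeta^2$. A \emph{successor} has $\rc\ge1/M-2\zeta^2$ and $|\ru-g(\bar u)|\le2\zeta^2$. For each successor, \eqref{eq:conc} provides a good token with $|\rc'-(\rc-1/M)|\le5\zeta$. Good counters lie in $[-2\zeta^2,1]$, so repeating this step reaches a root in at most $M$ steps. Hence every good token has a unique \emph{level} $i\in\{0,\dots,M\}$ with
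\[
|\rc-i/M|\le6M\zeta.
\]
The roots are exactly the good tokens of level $0$.

Let $E_i$ be the supremum of $|\ru-u_i|$ over the good tokens of level $i$, or $0$ if there are none. By \eqref{eq:conc}, the argument of any call $\rd(\alpha)$ made by a good token is within $7M\zeta$ of $i/M$ for some level $i$. Good tokens of other levels have $|\rc'-\alpha|\ge1/(2M)$, so their total weight is at most $6M\zeta$. Including the bad tokens, we obtain
\[
|\rd(\alpha)-u_i|\le E_i+14M\zeta.
\]
Apply this to the call in (P2) made by a token of level $i+1$. Since $g$ is $2$-Lipschitz, $E_{i+1}\le2E_i+29M\zeta$. Also $E_0\le2\zeta^2$, so $E_i\le30M2^i\zeta$. Thus, for every call made by a good token, there is an integer $i\ge0$ with
\begin{equation}\label{eq:read}
|\alpha-i/M|\le7M\zeta\qquad\text{and}\qquad|\rd(\alpha)-u_i|\le\sqrt\zeta.
\end{equation}

By (P3) and \eqref{eq:read}, each good token has integers $0\le j<J$ and $0\le s<\ell$ such that $\rj$ and $\rs$ are within $7M\zeta$ of $j/M$ and $s/M$. The integer $j$ is common to all good tokens, because each of their registers $\rj$ is within $2\tau$ of the same mean.

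The address $\alpha_r$ is within $O(M^2\zeta)$ of $Le/M$, where $e=(k+1)(\ell j+s)+r$. So the integer in \eqref{eq:read} is $Le$. Now \eqref{eq:table} and (P5) show that every good token satisfies
\begin{equation}\label{eq:close}
\|\ry-y_{j,s}\|_\infty\le2^{2-L}\qquad\text{and}\qquad|\rv-a_j|\le2^{1-L}.
\end{equation}

\smallskip
{\noindent\bf Step-6: The masses cannot be forged.} Let $p_s$ be the mass of the good tokens with atom index $s$. Suppose that $s\ge1$ and $p_s>0$, and fix a good token with index $s$. In (P4), its attention weights are proportional to
\[
\kappa:=\exp\Big(\Lambda\big(2m\rs'-\sq(\rs')-m^2+\tfrac1{4M^2}\big)\Big).
\]
At a good token with index $s'$, we have
\[
\log\kappa=-\frac{\Lambda}{M^2}\Big(\big(s'-s+\tfrac12\big)^2-\tfrac14\Big)+O(M\sqrt\zeta).
\]
Thus $\kappa=1+O(M\sqrt\zeta)$ if $s'\in\{s-1,s\}$, and $\kappa\le\zeta$ otherwise. By \eqref{eq:bad}, the bad tokens contribute at most $\tau$ to $\int\kappa\,\de\mu$. The first requirement in (P4) forces $\bar s-m\le2\zeta$, and so
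\[
\frac{p_s-p_{s-1}}{2M}-O(M\sqrt\zeta)\le\int(\rs'-m)\,\kappa\,\de\mu\le2\zeta\int\kappa\,\de\mu\le4\zeta.
\]
Hence $p_s\le p_{s-1}+O(M^2\sqrt\zeta)$. This is also true when $p_s=0$.

The requirement on the mean of $\rs$ gives
\[
\sum_{s<s'}(s'-s)(p_s-p_{s'})=\ell\sum_s\Big(\frac{\ell-1}2-s\Big)p_s=O(M^3\zeta).
\]
Each of the fewer than $M^2$ terms on the left is at least $-O(M^4\sqrt\zeta)$. Therefore $|p_s-p_{s'}|=O(M^6\sqrt\zeta)$ for all $s,s'$. Since $\sum_sp_s\ge1-\tau$, we conclude that $\sum_s|p_s-1/\ell|\le\zeta^{1/4}$.

We can thus couple all but $\zeta^{1/4}$ of the mass of $\mu^\ry$ to $\mu_j$ by sending good tokens with index $s$ to $y_{j,s}$. By \eqref{eq:close},
\[
W_2(\mu^\ry,\mu_j)^2\le16k\,4^{-L}+4k\zeta^{1/4}\le\epsilon^2.
\]
Also $G(\mu)\le\bar v\le a_j+2^{1-L}+\tau\le a_j+\epsilon$. This proves (i).
\end{proof}

\subsection{Approximation of Lipschitz functionals}
Every robust cost $\fc_\gamma$ is $\gamma$-Lipschitz. The next theorem is a converse.

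\begin{theorem}\label{thm:universal}
Suppose that Assumption~\ref{ass} holds and $N=B=\infty$. Let $\gamma\ge\gamma_0$, let $\phi:\cY\to[0,1]$ be $\gamma$-Lipschitz, and let $\delta>0$. Then there is $\uU$ with the following properties.
\begin{itemize}
\item[(i)] $\fc(z',\uU)\le\phi(z)+\gamma D(z,z')+\delta$ for all $z\in\cY$ and $z'\in\cZ_\infty$.
\item[(ii)] There is a measurable map $z\mapsto z'$ on $\cY$ with $D(z,z')\le\delta$ and $\fc(z',\uU)\ge\phi(z)-\delta$.
\end{itemize}
In particular,
\[
\sup_{z\in\cY}|\fc_\gamma(z,\uU)-\phi(z)|\le(1+\gamma)\delta.
\]
\end{theorem}
\begin{proof}
Let $\epsilon:=\min\{1,\delta/(\gamma+2)\}$. Finitely supported measures with rational masses are dense in the compact space $\cY$. So $\cY$ has a finite $\epsilon$-net $(\mu_j)$ consisting of empirical measures of a common size $\ell$. Apply Proposition~\ref{prop:list} with $a_j:=\phi(\mu_j)^{1/2}$ and $\eta:=\epsilon$.

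Let $\mu\in\cY$ and $\mu'\in\cP(\rS)$. If $G(\mu')>0$, the index $j$ given by Proposition~\ref{prop:list}(i) satisfies $W_2(\mu,\mu_j)\le W_2(\mu,\mu')+\epsilon$. Hence
\[
G(\mu')^2\le\phi(\mu_j)+2\epsilon\le\phi(\mu)+\gamma W_2(\mu,\mu')+\delta.
\]
The resulting bound on $G(\mu')^2$ is trivial if $G(\mu')=0$. Now \eqref{eq:label} gives (i).

For (ii), send $\mu$ to $(\mu'_j,\delta_0)$, where $\mu_j$ is the first net point within $\epsilon$ of $\mu$. The distance moved is at most $2\epsilon\le\delta$. The cost is $G(\mu_j')^2\ge\phi(\mu_j)-2\epsilon\ge\phi(\mu)-\delta$.
\end{proof}

\section{Lower Bounds for the Robust Generalization Problem}\label{sec:lower}
We first treat unrestricted weights and contexts, where the obstruction is present for every law and every sample. We then give a quantitative bound for finite $N$ and $B$.

\subsection{Wasserstein concentration is necessary}
Let $\cW^\gamma$ be the $1$-Wasserstein distance for the truncated metric $\min\{1,\gamma D\}$.

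\begin{theorem}\label{thm:every-law}
Suppose that Assumption~\ref{ass} holds and $N=B=\infty$. For all $P,Q\in\cP(\cY)$, $\rho>0$, $r\ge0$ and $\gamma\ge\gamma_0$,
\begin{equation}\label{eq:every}
\sup_{\uU}\big\{V_\rho(P,\uU)-V_r(Q,\uU)\big\}\ge\cW^\gamma(P,Q)-\gamma r.
\end{equation}
Consequently, let $\PP\in\cP(\cY)$, fix any sample, and let $r^*$ be the infimum of the radii $r$ such that $V_\rho(\PP,\uU)\le V_r(\PP_K,\uU)$ for all $\uU$. Then
\[
\frac{\cW_1(\PP,\PP_K)}{\gamma_0\sqrt k}\le r^*\le\rho+\cW_1(\PP,\PP_K).
\]
\end{theorem}
\begin{proof}
By Kantorovich--Rubinstein duality \cite[Remark~6.5]{villani} on the compact space $\cY$, there is a $\gamma$-Lipschitz $\phi:\cY\to[0,1]$ with $\int\phi\,\de(P-Q)=\cW^\gamma(P,Q)$. Take $\uU$ from Theorem~\ref{thm:universal} with $\delta\le\rho$. Part (ii) gives $V_\rho(P,\uU)\ge\int\phi\,\de P-\delta$. Integrating part (i) against couplings gives $V_r(Q,\uU)\le\int\phi\,\de Q+\gamma r+\delta$. Letting $\delta\to0$ proves \eqref{eq:every}.

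Since $\cY$ has diameter $\sqrt k$, we have $\cW^{\gamma_0}\ge\cW_1/\sqrt k$ on $\cP(\cY)$. This gives the lower bound on $r^*$. The upper bound is the triangle inequality for $\cW_1$.
\end{proof}

The lower bound on $r^*$ does not depend on $\rho$, so it holds however little robustness is requested.

\subsection{Finite contexts and bounded weights}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds. Let $N$ be a power of two or $\infty$, and let $\rho\in(0,1]$. Suppose that $K\ge2$ satisfies
\begin{equation}\label{eq:range}
K\log^2K\le c\min\{N,\log(\rho B)\}\qquad\text{and}\qquad\log K\le c\rho^{-k}.
\end{equation}
Then there is a finite set $\Theta\subset\UU_B^T$, whose elements differ in one scalar weight, with the following properties.
\begin{itemize}
\item[(i)] There is $\PP\in\cP(\cZ_N)$ such that, for every sample of size $K$, some $\uU\in\Theta$ satisfies
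\[
V_\rho(\PP_K,\uU)\le0.02\qquad\text{and}\qquad V_\rho(\PP,\uU)\ge0.49.
\]
In particular, $\Gap_\rho(K)\ge0.47$.
\item[(ii)] For every rule, possibly randomized, that selects $\hat\uU\in\Theta$ from $K$ samples, there is $\PP\in\cP(\cZ_N)$ with
\[
\EE V_\rho(\PP,\hat\uU)\ge\min_{\uU\in\Theta}V_\rho(\PP,\uU)+\frac16.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $n$ be the least power of two with $\ell:=n^k\ge8\log(4K)$. Then $\ell\le C\log K$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $\e^{-\ell/8}$ of $\{0,1\}^\ell$. A greedy choice therefore gives $4K$ words at mutual distance at least $\ell/4$.

Index the letters of a word $w$ by the points $x$ of the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^k$. Associate with $w$ the uniform measure on the points $x+w_xe_1/(2n)$. This gives measures $\mu_1,\dots,\mu_{4K}\in\cY$. For $i\ne j$, at least a quarter of the mass of $\mu_i$ is at distance at least $1/(2n)$ from the support of $\mu_j$. Hence $W_2(\mu_i,\mu_j)\ge1/(4n)$.

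For each $A\subset\{1,\dots,4K\}$ of size $K$, apply Proposition~\ref{prop:list} to $(\mu_j)_{j\in A}$ with $a_j=1$, $\epsilon=1/(100n)$ and $\eta=\rho$. Call the result $\uU_A$, and let $\Theta$ be the set of these trajectories. Here $M\le CK\log^2K$. Put $\gamma:=\max\{8n,\gamma_0\}$. If $c$ is small enough, \eqref{eq:range} ensures that $\Theta\subset\UU_B^T$, that $N\ge M\ge2\ell$, and that $\gamma\rho\le0.02$. A finite $N$ is then divisible by $2\ell$, as both are powers of two.

Let $P$ be a law on the $4K$ measures. Moving $\mu_j$ to $\mu_j'$ for $j\in A$ shows that
\begin{equation}\label{eq:high}
V_\rho(P,\uU_A)\ge(1-\epsilon)^2P(A)\ge0.98\,P(A).
\end{equation}
If $j\notin A$ and $G(\mu')>0$, then $W_2(\mu_j,\mu')\ge1/(4n)-\epsilon\ge1/(8n)$. By \eqref{eq:label}, it follows that $\fc(z',\uU_A)\le\gamma D(\mu_j,z')$ for all $z'$. Therefore
\begin{equation}\label{eq:low}
V_\rho(P,\uU_A)\le\gamma\rho\le0.02\qquad\text{whenever }P(A)=0.
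\end{equation}

{\bf Part (i).} Let $\PP$ be uniform on $\mu_1,\dots,\mu_{2K}$. Let $A$ consist of $K$ of these indices that do not occur in the sample. Apply \eqref{eq:high} to $\PP$ and \eqref{eq:low} to $\PP_K$.

{\bf Part (ii).} We use the hidden-subset argument of \cite{mhs}. Draw $A$ uniformly, and let $\PP$ be uniform on the $3K$ measures outside $A$. By \eqref{eq:low}, the minimum over $\Theta$ is at most $0.02$.

Given the sample, $A$ is a uniform $K$-subset of the unobserved indices, of which there are at least $3K$. So each index belongs to $A$ with conditional probability at most $1/3$. If $\hat\uU=\uU_{\hat A}$, then $\EE|\hat A\setminus A|\ge2K/3$. By \eqref{eq:high},
\[
\EE V_\rho(\PP,\hat\uU)\ge0.98\cdot\frac29>0.02+\frac16.
\]
The same inequality holds for at least one fixed $A$.
\end{proof}

\begin{remark}[Exact minimizers over all weights]
If $d\ge2304$ and $8\log(4K)\le2^k$, the trajectory in part (i) is an exact robust minimizer over all of $\UU_B^T$. Indeed, in this case $n=2$. Expanding the square gives
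\[
W_2(\delta_{Ge_1},\nu)^2\le3G+\sqrt d\,W_2(\nu,\delta_0).
\]
Since $3\cdot8n\le\sqrt d$, the proof of \eqref{eq:low} yields $V_\rho(\PP_K,\uU_A)\le\sqrt d\,\rho$. No trajectory does better. The adversary can move a fraction $\rho/\sqrt d$ of the targets to a uniformly random corner of $\rS$, where the expected cost is at least $d$.
\end{remark}

\begin{remark}[Other adversaries]
The attack behind \eqref{eq:high} leaves the targets unchanged and moves every token by at most $\rho$. Hence Theorem~\ref{thm:lower} also holds for balls in $\cW_p$, $1\le p\le\infty$, and for tokenwise adversarial perturbations.
\end{remark}

\section{Upper Bounds and the Sample Complexity}\label{sec:upper}
We now show that each of the three restrictions in \eqref{eq:range} is needed, and we bound the non-robust gap for comparison. The arguments use standard covering and sign-counting techniques, as in \cite{lr,bmm,ysl}. We rely on two facts from real algebraic geometry \cite[Chapters~7 and~14]{bpr}. They concern $m\ge2$ real polynomials of degree at most $\Delta\ge2$.
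\begin{itemize}
\item[(F1)] In $p$ variables, the polynomials realize at most $(m\Delta)^{O(p)}$ sign patterns.
\item[(F2)] Consider a Boolean combination of sign conditions on the polynomials, with $p$ free variables and $n$ existentially quantified variables. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(m\Delta)^{O(np)}$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $N,K\ge2$, $B\ge3$ and $\rho\in(0,1]$. Then
\begin{align}
\Gap_0(K)&\le C\sqrt{\frac{\log(NK\log B)}{K}},\label{eq:u0}\\
\Gap_\rho(K)&\le C\sqrt{\frac{\min\{\log(BK),\ N\log(NK\rho^{-1}\log B)\}}{K}},\label{eq:u1}\\
\Gap_\rho(K)&\le C\alpha+\frac{\exp\big(C(\alpha\rho)^{-d}\log\frac2{\alpha\rho}\big)}{\sqrt K}\qquad\text{for every }\alpha\in(0,1].\label{eq:u2}
\end{align}
The last bound also holds for $N=B=\infty$.
\end{theorem}
\begin{proof}
{\noindent\bf Step-1: Stability.} Fix an input measure and compare two evolutions in the supremum norm over tokens. If all scores change by at most $s$, the attention weights change by at most $2s$ in $L^1$. So one layer multiplies token errors by at most $CB^3$. Changing the weights of a layer by $\delta$ changes its output by at most $CB^2\delta$. Consequently, an error $\delta$ in each weight, or in the output of each layer, changes the final tokens and the cost by at most $B^C\delta$.

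\smallskip
{\noindent\bf Step-2: A piecewise rational model.} Let $N<\infty$ and $\pi_q(s):=\sum_{i=0}^qs^i/i!$. We use the inequality of \cite{cmv},
\[
0\le\frac1{\pi_q(s)}-\e^{-s}=\frac{\e^s-\pi_q(s)}{\pi_q(s)\e^s}\le2^{-q}\qquad(s\ge0).
\]
It holds because, for $n>q$, the coefficient of $s^n$ in $\pi_q(s)\e^s$ is $\sum_{i\le q}\binom ni/n!\ge2^q/n!$.

For scores $s_{ij}$, replace the unnormalized attention weights by $1/\pi_q(\max_{j'}s_{ij'}-s_{ij})$. This changes a layer by at most $CBN2^{-q}$. Take $q:=\lceil C\log(BNK)\rceil$. By Step-1, the outputs of this \emph{rational model} are within $1/K$ of the true outputs, for all inputs and all $\uU\in\UU_B^T$.

\smallskip
{\noindent\bf Step-3: Proof of \eqref{eq:u0}.} Fix $K$ samples. We partition $\UU_B^T$ layer by layer, so that on each cell all tokens of the rational model are rational functions of the weights. A layer multiplies their degrees by at most $CNq$, so the degrees stay below $(Nq)^C$.

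In each layer we first fix the score maxima and the ReLU branches, and then the branches of $\Pi$. This takes at most $CKN^3$ comparisons. At the end, at most $CK^2N$ comparisons fix all outputs to precision $1/K$. By (F1), each round splits a cell into at most $(KNq)^C$ cells. The number of rounds depends only on $T$.

Hence the vectors of costs on the sample have a cover of radius $C/K$ in the supremum norm and of size $(KNq)^C$. Symmetrization and the finite-class bound for Rademacher averages give \eqref{eq:u0}.

\smallskip
{\noindent\bf Step-4: Proof of \eqref{eq:u1}.} Suppose that $\UU_B^T$ is divided into $\cN$ classes, within each of which $\fc_\gamma(z,\cdot)$ varies by at most $C/K$ for all $z$ and all $\gamma\le4d/\rho$. Restricting $\gamma\rho$ in \eqref{eq:dual} to multiples of $1/K$ changes the minimum by at most $1/K$, since $\fc_\gamma$ is nonincreasing in $\gamma$. Hoeffding's inequality, applied to at most $CK\cN$ functions, then gives
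\[
\Gap_\rho(K)\le C\sqrt{\log(K\cN)/K}.
\]
By Step-1, a grid in the weights gives such a division with $\cN\le(BK)^C$.

For the second division, partition $\rS^N$ into cubes of side at most $\rho/K$. Let $R(\uU)$ be the set of pairs of cubes such that the rational model sends some point of the first cube into the second. Suppose that $R(\uU)=R(\uU')$. Then for each $z'$ there is $z''$ with
\[
D(z',z'')\le C\rho/K\qquad\text{and}\qquad|\fc(z',\uU)-\fc(z'',\uU')|\le C/K,
\]
and conversely. So the level sets of $R$ form a division of the required kind.

It remains to count them. Membership of a given pair in $R(\uU)$ is an existential statement about at most $CN$ real variables. These are the tokens, hidden units, score maxima and attention averages of all layers. After clearing denominators, the statement involves at most $CN^2$ polynomials of degree at most $CNq$. By (F2), it is determined by the signs of $(Nq)^{CN}$ polynomials in the weights, each of degree at most $(Nq)^{CN}$. There are at most $(K/\rho)^{CN}$ pairs of cubes. Now (F1) gives $\log\cN\le CN\log(NqK/\rho)$, which completes the proof of \eqref{eq:u1}.

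\smallskip
{\noindent\bf Step-5: Proof of \eqref{eq:u2}.} For $\gamma\le4d/\rho$, the function $\fc_\gamma/(4d)$ is $1$-Lipschitz for the metric $\min\{1,D/\rho\}$. By \eqref{eq:dual},
\[
|V_\rho(\PP,\uU)-V_\rho(\PP_K,\uU)|\le4d\,\cW^{1/\rho}(\PP,\PP_K)\qquad\text{for all }\uU.
\]
Rounding tokens and masses to grids partitions $\cZ_N$ into $\cN$ sets of diameter at most $\alpha\rho$, where $\log\cN\le C(\alpha\rho)^{-d}\log\frac2{\alpha\rho}$. Comparing the masses of these sets gives $\EE\cW^{1/\rho}(\PP,\PP_K)\le\alpha+\sqrt{\cN/K}$. This last estimate is the finite-space argument used in \cite{asy2}.
\end{proof}

Let $K_\rho^*$ be the least $K_0$ such that $\Gap_\rho(K)\le1/10$ for all $K\ge K_0$.

\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{ass} holds. Let $N$ be a power of two or $\infty$, and let $\rho\in(0,1]$. If $H:=\min\{N,\log(\rho B),\exp(c\rho^{-(d-c_0)})\}\ge C$, then
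\[
\frac{cH}{\log^2H}\le K_\rho^*\le C\min\Big\{N\log\frac{N\log B}{\rho},\ \log B,\ \exp\Big(C\rho^{-d}\log\frac2\rho\Big)\Big\},
\]
whereas $K_0^*\le C(\log N+\log\log B)$. In particular, if $N$ is large, $B=2^N$ and $1/N\le\rho\le c(\log N)^{-1/k}$, then
\[
K_0^*\le C\log N\qquad\text{and}\qquad\frac{cN}{\log^2N}\le K^*_\rho\le CN.
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower}(i) with $K=\lfloor cH/\log^2H\rfloor$. For the upper bounds, solve the inequalities of Theorem~\ref{thm:upper} for $K$, with $\alpha$ a small constant. In the special case, $H\ge cN$.
\end{proof}

\section{Conclusion}
A Wasserstein adversary can supply a Transformer with certificates that the network is able to check but not to compute. As a result, the robust costs of one fixed architecture are as rich as all Lipschitz functionals (Theorem~\ref{thm:universal}). A robust guarantee for all weights therefore needs the full Wasserstein concentration radius (Theorem~\ref{thm:every-law}). It can also need exponentially more samples than a non-robust guarantee (Corollary~\ref{cor:main}). When both the weights and the context are unrestricted, the doubly exponential dependence on the token dimension is a property of the robust problem itself.

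Several limitations remain. The separation uses weights of exponential magnitude, and \eqref{eq:u1} shows that this is unavoidable for a fixed architecture. We have not determined the dependence of the constants on depth and width, and the exponents $d-c_0$ and $d$ differ by a constant. The lower bound against every training rule is proved for a subfamily of weights, and we do not know whether it extends to rules that may select any element of $\UU_B^T$. Finally, \eqref{eq:u0} contains $\log\log B$, so it does not settle the non-robust sample complexity for arbitrary real weights.

\end{document}
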